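# Greedy Is Optimal for Linear Threshold Influence Maximization under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—The greedy algorithm approximates influence maximization within a factor of $1-1/e$, up to estimation error, in both the Independent Cascade (IC) and Linear Threshold (LT) models. This factor is known to be optimal for IC, but the known hardness for LT excludes only ratios close to 1. We close the gap for directed networks under the Unique Games Conjecture: for every $\delta>0$, it is NP-hard to approximate LT influence maximization within $1-1/e+\delta$. The result holds on acyclic networks in which the weights entering each node sum to less than 1. On these networks the linear upper bound of Zhou, Zhang, Zang and Guo is exact for every single seed, and no simulation is needed. The result also holds on acyclic networks with the standard weights 1/in-degree. The main tool is a new exponential upper bound on the hitting probabilities of a specially designed random walk.

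**Index Terms**—Influence maximization, linear threshold model, greedy algorithms, upper bounds, hardness of approximation.

## 1 Introduction

Influence maximization asks for $k$ seeds that activate as many nodes of a network as possible in expectation. Kempe, Kleinberg and Tardos [2] showed that the greedy algorithm (GREEDY) attains the ratio $1-1/e-\epsilon$ in the IC and LT models. Much later work keeps this ratio and reduces the running time. In particular, Zhou et al. [1] bound the spread by a sum over walks, and their UBLF algorithm uses the bound to skip most of the simulations in GREEDY.

This line of work rests on the belief that the ratio cannot be improved, for which [1] cites Feige's theorem on maximum coverage [3]. That theorem does apply to IC, which contains maximum coverage as a special case. The reduction fails for LT. There, the nodes able to activate a given node form one trajectory of a Markov chain. After the trajectory moves from an element to a set containing it, it has forgotten the element, so it cannot visit the element's other sets. To our knowledge, the strongest known result for LT is hardness within $1-c$ for a small constant $c>0$ [4].

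This leaves a basic question: *does the linear structure behind the upper bound of [1] allow a better approximation ratio, or only a faster algorithm?*

We show that, under the Unique Games Conjecture (UGC), it allows no better ratio. The **contributions** are the following.

1. We construct a random walk on which a "dictator" set is visited about once in expectation and is hit with probability near 1. Any set that does not keep using a common coordinate is hit with probability at most about $1-e^{-y}$, where $y$ is its normalized size (Theorem 1). This result is unconditional.
2. We reduce Unique Games to LT influence maximization on acyclic networks with $N$ nodes (Theorem 2). In one case, $k$ seeds have spread at least $(1-\delta)N$. In the other, every seed set $S$ has spread at most $(1-e^{-|S|/k}+\delta)N$.
3. Under the UGC, it follows that $1-1/e$ is the exact approximation threshold for directed LT networks, and that seed minimization has no constant-factor approximation (Corollaries 1 and 2).

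Section 2 reviews the model and the tools we cite. Section 3 proves the new upper bound, and Section 4 gives the reduction. Sections 5–7 contain discussion, related work and conclusions. Table 1 lists the main symbols.

**TABLE 1. Main symbols**

| Symbol | Meaning |
|---|---|
| $\sigma_L(S)$, $U(S)$ | LT spread and its linear upper bound |
| $R$ | number of labels of the unique game |
| $z=(j,c,x)$ | layer, counter and phases of the walk |
| $\xi$ | phase jumps in the current step |
| $m$, $p$, $T=m/p$ | number of phases, jump rate, typical lifetime |
| $f$, $q$ | a fractional seed set and its average over $\xi$ |
| $B_\ell f$ | expected number of hits in $\ell$ steps, given the jump totals |

## 2 Preliminaries

An LT network is a directed graph on $N$ nodes with weights $w(u,v)\ge0$ such that $\sum_u w(u,v)\le1$ for every $v$. Let $W$ be the weight matrix. The *reverse walk* moves from $v$ to a parent $u$ with probability $w(u,v)$, and stops with the remaining probability. On an acyclic network, the live-edge description of LT [2, Claim 2.6] gives

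$$\sigma_L(S)=\sum_v \mathbb P(\text{the reverse walk from }v\text{ meets }S).\tag{1}$$

The upper bound of [1] replaces each probability by the expected number of visits:

$$\sigma_L(S)\le U(S):=\mathbf 1_S^{\top}(I-W)^{-1}\mathbf 1 .$$

On an acyclic network no node is visited twice, so $U(S)=\sum_{u\in S}\sigma_L(\{u\})$.

A *unique game* is a bipartite multigraph with sides $\mathcal U,\mathcal V$ and a permutation $\pi_e$ of $[R]$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies.

**Unique Games Conjecture** [9]. *For every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.*

One may assume that all vertices of $\mathcal U$ have the same degree [10], and we do so.

We use Plancherel's identity on discrete abelian groups and the following form of hypercontractivity.

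**Lemma 1.** *Let $A$ be a doubly stochastic matrix on $\mathbb Z_m$ with positive entries. There is a $\beta\in(0,1]$ such that $\|A^{\otimes R}g\|_{2+2\beta}\le\|g\|_2$ for all $R$ and all $g:\mathbb Z_m^R\to\mathbb R$, under the uniform measure.*

For the standard noise operator this is the General Hypercontractivity Theorem [12, Chapter 10]. The lemma follows because $A$ is a noise operator with positive noise composed with a doubly stochastic matrix.

## 3 Analysis of a Test Walk

### 3.1 The walk

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. Let $\ell_1$ be the least power of two that is at least $\varepsilon^{-16}$, and set

$$m=\varepsilon^{-3},\quad J=\varepsilon^{-22},\quad \ell_{h+1}=\ell_h^{16},\quad T=\ell_J^3,\quad p=m/T,\quad L=2T^2/\varepsilon .$$

None of these depends on $R$. Note that $mp\le\varepsilon$.

The walk lives on $\Gamma=\mathbb Z\times\mathbb Z\times\mathbb Z_m^R$. A point $z=(j,c,x)$ consists of a *layer*, a *counter* and $R$ *phases*. Each jump type $\kappa$ has a vector $g_\kappa$ and a rate $\lambda_\kappa$:

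- layer jumps $(4^d,0,0)$ have rate $2^{-d}$, for $0\le d\le\log_2T$;
- the counter jump $(0,1,0)$ has rate $p$;
- phase jumps $(0,0,e_i)$ have rate $p$, for $i\in[R]$.

The start $z_0$ is uniform on $\{0,\dots,L-1\}\times\{0\}\times\mathbb Z_m^R$. With independent $n_{t,\kappa}\sim\mathrm{Poisson}(\lambda_\kappa)$, put

$$z_{t+1}=z_t+(1,0,0)+\sum_\kappa n_{t,\kappa}\,g_\kappa .$$

Let $\xi_t\in\mathbb N^R$ be the vector of phase-jump counts in step $t$. It is independent of $z_t$. The *box* is the region $0\le j<L$, $0\le c<m$. Once the walk leaves the box, it never returns.

A *selection* is a function $f:\Gamma\times\mathbb N^R\to[0,1]$ that vanishes outside the box. It represents a fractional seed set. Define

$$\mathrm{Miss}(f)=\mathbb E\prod_{t\ge0}\big(1-f(z_t,\xi_t)\big),\qquad q(z)=\mathbb E_\xi f(z,\xi).$$

On $\Gamma$ we use the translation-invariant measure $\int g=\frac1L\sum_{j,c}\mathbb E_x\,g(j,c,x)$, with $x$ uniform. The *cost* of $f$ is

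$$\mathrm{cost}(f)=\frac1p\int q ,$$

which is $T$ times the average of $q$ over the box.

The law of $z_0$ is dominated by this measure. By translation invariance, so is the law of every $z_t$. The counter is independent of the other coordinates, and it spends at most $1/(1-e^{-p})\le(1+p)/p$ steps at each value in expectation. This gives the linear upper bound

$$1-\mathrm{Miss}(f)\le\mathbb E\sum_t f(z_t,\xi_t)\le(1+p)\,\mathrm{cost}(f).\tag{2}$$

Let $\tilde\xi_i=(\xi_i-p)/\sqrt p$ and $b_i(z)=\mathbb E_\xi[f(z,\xi)\tilde\xi_i]$. The $\tilde\xi_i$ are orthonormal, so

$$\sum_i b_i(z)^2\le q(z)\le1.\tag{3}$$

Call coordinate $i$ *$\tau$-influential in layer $j$* if $\mathbb E_x\,b_i(j,c,x)^2>\tau$ for some $c$. Call $f$ *$\tau$-scattered* if no coordinate is $\tau$-influential in two different layers.

### 3.2 An example

The *$i$-th dictator* is the selection that equals 1 when $z$ is in the box, $x_i=0$ and $\xi_i\not\equiv0\pmod m$, and equals 0 otherwise. Phase $i$ makes about one turn during the life of the walk, so a dictator nearly attains the bound (2).

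**Proposition 1.** *A dictator $f$ has $\mathrm{cost}(f)\le1$ and $\mathrm{Miss}(f)\le6\varepsilon$.*

*Proof.* The cost is at most $Tp/m=1$.

Consider the first $\lfloor(1-\varepsilon)T\rfloor$ steps, and let $X$ be the number of jumps of phase $i$ in them. Let $Y\in\{1,\dots,m\}$ be the index of the first jump of phase $i$ that leaves 0. It is uniform and independent of $X$. The dictator is hit unless one of the following occurs during these steps.

- The counter reaches $m$. By Chebyshev's inequality, this has probability at most $1/(\varepsilon^2m)=\varepsilon$.
- The layer reaches $L$. The mean layer increment is $2T$, so this has probability at most $2T^2/L=\varepsilon$.
- Phase $i$ jumps more than once in one step. This has probability at most $Tp^2=mp\le\varepsilon$.
- $X<Y$. This has probability $\mathbb E(m-X)^+/m\le(\varepsilon m+p+\sqrt m)/m\le3\varepsilon$. □

### 3.3 Preparations

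We will show that a scattered selection does essentially no better than independent sampling. The plan is to cut time into blocks and reveal only the number of jumps of each type in each block. The blocks then become independent. The work lies in finding a block length for which the conditional hitting probabilities have a small sum of squares.

Let $\chi$ be a character of $\Gamma$, and write $\chi(1,0,0)=e^{\mathrm i\theta}$ with $|\theta|\le\pi$. Then $\mathbb E\chi(z_1-z_0)=e^{-\Psi}$, where

$$\Psi=-\mathrm i\theta+\sum_\kappa\lambda_\kappa\big(1-\chi(g_\kappa)\big).$$

Define three further functions of $\chi$:

$$D=\sum_\kappa\lambda_\kappa|1-\chi(g_\kappa)|^2=2\operatorname{Re}\Psi,\qquad \rho=\frac1T+\frac D2,\qquad \Theta=1+\frac1\rho .$$

Hats denote Fourier transforms in $z$, normalized so that Plancherel's identity holds. The *potential* of $q$ is

$$F(z)=\sum_{t\ge0}e^{-t/T}\,\mathbb E\,q(z+z_t-z_0).$$

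**Proposition 2.** *Every character satisfies $|\operatorname{Im}\Psi|\le2m\rho$. Consequently,*

$$\int|\hat q|^2\,\Theta\;d\chi\le20m^2\int qF .\tag{4}$$

*Proof.* An $m$-th root of unity $\omega\ne1$ has $|1-\omega|\ge4/m$. Hence the phase jumps contribute at most $mD/4$ to $|\operatorname{Im}\Psi|$. The counter contributes at most $p=m/T$.

For the layers, suppose $\theta\neq0$, and let $d_*\ge0$ be the largest integer with $4^{d_*}|\theta|\le\pi$. Their contribution is at most

$$|\theta|+\sum_{d\ge0}2^{-d}\min(1,4^d|\theta|)\le(3\pi+1)2^{-d_*}\le11\cdot2^{-d_*}.$$

If $d_*>\log_2T$, this is at most $11/T$. Otherwise the jump of size $4^{d_*}$ exists and $4^{d_*}|\theta|\in(\pi/4,\pi]$, which gives $D\ge2^{-d_*}/2$. Altogether,

$$|\operatorname{Im}\Psi|\le(22+m/4)D+(11+m)/T\le2m\rho .$$

Put $\zeta=1/T+\Psi$. Then $\operatorname{Re}\zeta=\rho$ and $|1-e^{-\zeta}|^2\le|\zeta|^2\le5m^2\rho^2$. By Plancherel's identity, $\int qF$ is the integral of $|\hat q|^2$ against

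$$\operatorname{Re}\frac1{1-e^{-\zeta}}=\frac12+\frac{1-e^{-2\rho}}{2|1-e^{-\zeta}|^2}.$$

For $\rho\le1$ this is at least $\frac12+\frac1{20m^2\rho}$. For $\rho>1$ it is at least $\frac12\ge\Theta/4$. In both cases it is at least $\Theta/(20m^2)$. □

Next consider a block of $\ell\ge2$ steps. Let $n=\sum_{t<\ell}n_t$ be its vector of jump totals, and let $\Delta_t=z_t-z_0$. For a square-integrable function $g(z,\xi)$, define

$$(B_\ell g)(z,n)=\mathbb E\Big[\sum_{t<\ell}g(z+\Delta_t,\xi_t)\,\Big|\,n\Big].$$

All norms below are $L^2$ norms. They use $\int$ for $z$ and expectation for the random variables.

**Proposition 3.** *For every character $\chi$:*

*(a) $\|\widehat{B_\ell g}(\chi,\cdot)\|\le\min(\ell,\,2+8/D)\,\|\hat g(\chi,\cdot)\|$.*

*(b) If $\mathbb E_\xi g(z,\xi)=0$ for all $z$, then $\|\widehat{B_\ell g}(\chi,\cdot)\|\le\sqrt\ell\,\|\hat g(\chi,\cdot)\|$.*

*Moreover, every bounded real function $g(\xi)$ of mean zero satisfies*

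$$\Big\|\mathbb E\Big[\sum_{t<\ell}g(\xi_t)\,\Big|\,n\Big]\Big\|^2\le\ell\sum_i\big(\mathbb E[g\tilde\xi_i]\big)^2+\|g\|^2.\tag{5}$$

*Proof.* The transform of $B_\ell g$ is $\sum_t\mathbb E[\chi(\Delta_t)\hat g(\chi,\xi_t)\mid n]$.

(a) Fix $t$ and put $y=t/(\ell-1)$. Condition on both $n_t$ and $n'=n-n_t$, which are independent. Each jump counted by $n'$ precedes step $t$ independently with probability $y$. For $|\omega|=1$ we have $|1-y+y\omega|^2=1-y(1-y)|1-\omega|^2$. Therefore

$$\big|\mathbb E[\chi(\Delta_t)\mid n_t,n']\big|^2=\prod_\kappa\Big(1-y(1-y)|1-\chi(g_\kappa)|^2\Big)^{n'_\kappa}.$$

The right side is independent of $\xi_t$ and has mean $e^{-(\ell-1)y(1-y)D}$. Conditioning on $n$ alone can only decrease the norm. So term $t$ has norm at most

$$e^{-D\min(t,\,\ell-1-t)/4}\,\|\hat g(\chi,\cdot)\|.$$

Summing over $t$ proves (a).

(b) Before conditioning, the terms $\chi(\Delta_t)\hat g(\chi,\xi_t)$ are martingale differences, and hence orthogonal.

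For (5), let $G_u(\xi)=\prod_i(1+u_i)^{\xi_i}e^{-pu_i}$. Its Taylor coefficients in $u$ are the Charlier polynomials, which form an orthogonal basis for the Poisson law. Those of degree one are multiples of the $\tilde\xi_i$. Put

$$G'_u=\mathbb E[G_u(\xi_0)\mid n]=\prod_i(1+u_i/\ell)^{n_i}e^{-pu_i},$$

where $n_i$ is the total for phase $i$. Direct computation gives

$$\mathbb E\,G_uG_v=e^{p\,u\cdot v},\qquad \mathbb E\,G'_uG'_v=e^{p\,u\cdot v/\ell}.$$

Thus conditioning on $n$ keeps the basis orthogonal and multiplies squared norms in degree $d$ by $\ell^{-d}$. By exchangeability, the left side of (5) equals $\ell^2\|\mathbb E[g(\xi_0)\mid n]\|^2$. The degree-one part therefore gets the factor $\ell$, and each higher degree gets a factor at most 1. □

Put $C=300\varepsilon^{-11}$, so that $C\le\ell_1$. Call a selection *$a$-regular* if

$$\int q\le a\qquad\text{and}\qquad\int|\hat q|^2\Theta\,d\chi\le Ca .$$

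Let $H_s$ average a function of $z$ over the continuous-time walk that makes each jump $\pm g_\kappa$ at rate $\lambda_\kappa$, run for time $s$. It preserves $\int$, and its Fourier multiplier is $e^{-sD}$.

The next proposition controls the first term of (5). It is the only place where scattering is used.

**Proposition 4.** *There is a $\tau=\tau(\varepsilon)\in(0,1)$ with the following property. If $f$ is $a$-regular and $\tau$-scattered, $\ell\in\{\ell_1,\dots,\ell_J\}$ and $s=\ell^3$, then*

$$\int\sum_i(H_sb_i)^2\le\frac{3a}{\sqrt\ell}.$$

*Proof.* Write a bar for $H_s$. Split the vector $b=(b_i)$ as $b'+b''$, where $b'(z)$ keeps the coordinates that are $\tau$-influential in the layer of $z$. By (3) and Jensen's inequality, $|\bar b|^2\le\bar q$ and $|\bar b''|^2\le\bar q$.

*Influential coordinates.* Each $b'_i$ is supported on a single layer. The layer displacement under $H_s$ contains an independent $\mathrm{Poisson}(s)$ summand, so it takes any given value with probability at most $s^{-1/2}$. Cauchy–Schwarz gives $(\bar b_i')^2\le s^{-1/2}H_s(b_i^2)$. Hence $|\bar b'|^2\le s^{-1/2}\bar q$, and

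$$\int\langle\bar b,\bar b'\rangle\le s^{-1/4}a.\tag{6}$$

*Other coordinates.* For fixed $z$, put $Y=\sum_i\bar b''_i\tilde\xi_i$. Then $\langle\bar b,\bar b''\rangle=\mathbb E_\xi[\bar fY]$ and

$$\mathbb EY^4=3|\bar b''|^4+p^{-1}\sum_i(\bar b_i'')^4 .$$

Since $0\le\bar f\le1$, Hölder's inequality in $(z,\xi)$ yields

$$\int\langle\bar b,\bar b''\rangle\le a^{3/4}\Big(3\int\bar q^{\,2}+\frac1p\int\sum_i(\bar b_i'')^4\Big)^{1/4}.\tag{7}$$

As $s\le T$, we have $\rho e^{-2sD}\le2/s$, and so $e^{-2sD}\le2\Theta/s$. Regularity then gives $\int\bar q^{\,2}\le2Ca/s$.

The operator $H_s$ is the product of an averaging operator in $(j,c)$ and an operator $A^{\otimes R}$ in $x$, with $A$ as in Lemma 1. Choose one $\beta$ that works for all $J$ values of $s$. By Jensen's inequality, the bound $|b_i''|\le1$ and Lemma 1,

$$\int\sum_i(\bar b_i'')^4\le\frac1L\sum_{j,c,i}\mathbb E_x\big|A^{\otimes R}b_i''\big|^{2+2\beta}\le\frac1L\sum_{j,c,i}\big(\mathbb E_x(b_i'')^2\big)^{1+\beta}\le\tau^\beta a .$$

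Choose $\tau$ with $\tau^\beta\le p/T$. Adding (6) and (7), and using $C\le\ell$, gives

$$\int|\bar b|^2\le\big(1+(6C+1)^{1/4}\big)s^{-1/4}a\le3(C/\ell^3)^{1/4}a\le 3a/\sqrt\ell .\qquad\square$$

From now on $\tau$ is this constant.

**Proposition 5.** *If $f$ is $a$-regular and $\tau$-scattered, then $\|B_\ell f\|^2\le\varepsilon^5\ell a$ for some $\ell\in\{\ell_1,\dots,\ell_J\}$.*

*Proof.* Put $r=f-q$. It has mean zero in $\xi$, and $\|r\|^2\le a$.

*Choice of $\ell$.* For $\ell\le T$, the factor in Proposition 3(a) is at most $\min(\ell,12\Theta)$. The $\ell_h$ are distinct powers of two, so $\sum_h\min(\ell_h,y^2/\ell_h)\le4y$ for every $y>0$. Hence

$$\sum_h\frac{\|B_{\ell_h}q\|^2}{\ell_h}\le48\int|\hat q|^2\Theta\,d\chi\le48Ca .$$

Let $\mu_\ell$ be the integral of $\|\hat r(\chi,\cdot)\|^2$ over the band $\ell^{-4}\le D<\ell^{-1/4}$. The bands of different $\ell_h$ are disjoint, so $\sum_h\mu_{\ell_h}\le a$. We may therefore fix an $\ell$ with

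$$\|B_\ell q\|^2+\ell\mu_\ell\le49C\ell a/J.\tag{8}$$

Let $s=\ell^3$ and $\bar r=H_sr$, and write $f=q+(r-\bar r)+\bar r$.

*The part $r-\bar r$.* Its transform is $(1-e^{-sD})\hat r$. Apply Proposition 3(a) when $D\ge\ell^{-1/4}$, and Proposition 3(b) otherwise. When $D<\ell^{-4}$, also use $1-e^{-sD}\le1/\ell$. This gives

$$\|B_\ell(r-\bar r)\|^2\le\ell\mu_\ell+100\sqrt\ell\,a.\tag{9}$$

*The part $\bar r$.* We first replace $z+\Delta_t$ by $z$. For $t<\ell$, Proposition 2 gives

$$\mathbb E|\chi(\Delta_t)-1|^2\le2t|\Psi|\le4m\ell(D+1/T).$$

Also $e^{-2sD}(D+1/T)\le2/s$. By Plancherel's identity,

$$\|\bar r(z+\Delta_t,\xi_t)-\bar r(z,\xi_t)\|^2\le8m\ell a/s=8ma/\ell^2 .$$

So making the replacement in all $\ell$ terms changes $B_\ell\bar r$ by a function of squared norm at most $8ma$. By (5) and Proposition 4, the function obtained after the replacement has squared norm at most $3\sqrt\ell\,a+a$.

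We have now written $B_\ell f$ as a sum of four functions. Combining their bounds with (8), (9) and $8m+1\le9\sqrt\ell$,

$$\|B_\ell f\|^2\le4\ell a\Big(\frac{49C}J+\frac{112}{\sqrt\ell}\Big)\le\ell a\,\big(58800\,\varepsilon^{11}+448\,\varepsilon^8\big)\le\varepsilon^5\ell a.\qquad\square$$

### 3.4 The exponential upper bound

**Theorem 1.** *For every $R$, every $\tau$-scattered selection $f$ satisfies*

$$1-\mathrm{Miss}(f)\le1-e^{-\mathrm{cost}(f)}+4\varepsilon .$$

*Proof.* We may assume $\mathrm{cost}(f)\le1/\varepsilon$, since otherwise the right side exceeds 1. Put $a=\int q$. Then $Ta=m\cdot\mathrm{cost}(f)\le\varepsilon^{-4}$.

*Step 1: making $f$ regular.* Let $F$ be the potential of $q$, and let $K=15\varepsilon^{-5}$. The process $e^{-t/T}F(z_t)$ is a nonnegative supermartingale, and $\mathbb EF(z_0)\le\int F\le2Ta$. By the maximal inequality,

$$\mathbb P\big(F(z_t)>K\text{ for some }t<2T\big)\le2e^2Ta/K\le\varepsilon .$$

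The counter at time $2T$ is $\mathrm{Poisson}(2m)$, so it is below $m$ with probability at most $2/m\le\varepsilon$. Hence $f^\circ=f\cdot\mathbf 1\{F\le K\}$ satisfies

$$\mathrm{Miss}(f)\ge\mathbb E\prod_{t<2T}\big(1-f^\circ(z_t,\xi_t)\big)-2\varepsilon.\tag{10}$$

Passing to $f^\circ$ multiplies each $b_i(z)$ by 0 or 1, so $f^\circ$ is still $\tau$-scattered. Let $q^\circ$ be its average over $\xi$ and $F^\circ$ its potential. Since $F^\circ\le F$, we have $\int q^\circ F^\circ\le Ka$. As $20m^2K=C$, inequality (4) shows that $f^\circ$ is $a$-regular.

*Step 2: independent blocks.* Apply Proposition 5 to $f^\circ$ to obtain $\ell$. Cut the first $2T$ steps into $2T/\ell$ blocks of length $\ell$. Condition on $z_0$ and on the jump totals of every block. This fixes the starting point of each block and leaves the blocks independent.

Let $1-\varphi_h$ be the conditional mean of the part of the product in (10) that belongs to block $h$. Then $0\le\varphi_h\le1$. Also, $\varphi_h$ is at most $B_\ell f^\circ$ evaluated at the starting point and the totals of that block. The starting point is independent of those totals, and its law is dominated by $\int$. Using (2) and Proposition 5,

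$$\mathbb E\sum_h\varphi_h\le(1+p)\,\mathrm{cost}(f),\qquad \frac12\,\mathbb E\sum_h\varphi_h^2\le\frac T\ell\|B_\ell f^\circ\|^2\le\varepsilon^5Ta\le\varepsilon .$$

Since $0\le e^{-\varphi}-(1-\varphi)\le\varphi^2/2$, replacing one factor at a time gives

$$\prod_h(1-\varphi_h)\ge e^{-\sum_h\varphi_h}-\frac12\sum_h\varphi_h^2 .$$

By Jensen's inequality, the expectation in (10) is at least

$$e^{-(1+p)\mathrm{cost}(f)}-\varepsilon\ge e^{-\mathrm{cost}(f)}-2\varepsilon .\qquad\square$$

## 4 The Reduction

### 4.1 From a unique game to a Markov chain

Put $M=Lm/\tau$ and $\gamma=\varepsilon/(LM)^2$. Fix a unique game with $R$ labels.

A *move* from $u\in\mathcal U$ follows a random edge $e$ to $\mathcal V$, and then a random edge $e'$ back to $\mathcal U$. It carries labels by $\pi_{e'}^{-1}\pi_e$. The uniform law on $\mathcal U$ is stationary under moves. A permutation $\pi$ acts on vectors by $(\pi x)_{\pi(i)}=x_i$. Let $\nu$ be the law of $\xi_0$ modulo $m$.

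The states of the chain are tuples $y=(j,c,u,x,\xi)$, with $(j,c,x)$ in the box, $u\in\mathcal U$ and $\xi\in\mathbb Z_m^R$. Algorithm 1 describes the chain. Its layer strictly increases, so it visits at most $L$ states and repeats none.

**Algorithm 1: The chain**

1. Set $c=0$. Choose $j$, $u$ and $x$ uniformly, and draw $\xi\sim\nu$.
2. Draw increments $\Delta j\ge1$ and $\Delta c\ge0$ as in one step of the test walk. Stop if $j+\Delta j\ge L$ or $c+\Delta c\ge m$.
3. Make $\Delta j$ moves from $u$. Let $u'$ be the endpoint and $\pi$ the composed permutation.
4. Draw $\xi'\sim\nu$, go to $(j+\Delta j,\ c+\Delta c,\ u',\ \pi(x+\xi),\ \xi')$, and return to line 2.

For a function $f$ from states to $[0,1]$, let $\mathrm{Hit}(f)=1-\mathbb E\prod_t(1-f(y_t))$. Let $\mathrm{cost}(f)$ be $T$ times the mean of $f$ when $(j,c,u,x)$ is uniform and $\xi\sim\nu$.

**Proposition 6.** *Every $f$ satisfies $\mathrm{Hit}(f)\le(1+p)\,\mathrm{cost}(f)$. In addition:*

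*(a) If the game has value at least $1-\gamma$, some $\{0,1\}$-valued $f$ has $\mathrm{cost}(f)\le1$ and $\mathrm{Hit}(f)\ge1-7\varepsilon$.*

*(b) If the game has value at most $\gamma$, every $f$ has $\mathrm{Hit}(f)\le1-e^{-\mathrm{cost}(f)}+5\varepsilon$.*

*Proof.* Sample a stationary sequence of moves $u_0,\dots,u_{L-1}$, and let $\Pi_j$ carry labels from $u_0$ to $u_j$. Independently, run the test walk. The laws of $x_0$ and $\xi_t$ are invariant under permutations. Therefore the sequence

$$\big(j_t,\ c_t,\ u_{j_t},\ \Pi_{j_t}x_t,\ \Pi_{j_t}\xi_t\bmod m\big),$$

stopped on leaving the box, has the law of the chain. Define a selection on the box by

$$f^\Pi(j,c,x,\xi)=f(j,c,u_j,\Pi_jx,\Pi_j\xi\bmod m).$$

Then $\mathrm{Hit}(f)=1-\mathbb E\,\mathrm{Miss}(f^\Pi)$ and $\mathrm{cost}(f)=\mathbb E\,\mathrm{cost}(f^\Pi)$. The first claim follows from (2).

(a) Take a labeling of value at least $1-\gamma$. Set $f=1$ exactly when $x_i=0$ and $\xi_i\ne0$, where $i$ is the label of $u$. Its cost is at most 1. Each edge used by the moves is uniformly distributed, so all of them are satisfied with probability at least $1-2L\gamma\ge1-\varepsilon$. In that case $f^\Pi$ is a dictator, and Proposition 1 applies.

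(b) Fixing $u$ turns $f$ into a selection. Let $\Lambda(u)$ be the set of coordinates that are $\tau$-influential in some layer of this selection. By (3), $|\Lambda(u)|\le M$. If the sets $\Pi_j^{-1}\Lambda(u_j)$ are pairwise disjoint, then $f^\Pi$ is $\tau$-scattered. We show that this is likely.

Put $g(u,i)=\mathbf 1\{i\in\Lambda(u)\}$. Let $(\mathcal Ag)(v,i)$ be the average of $g(u,\pi_e^{-1}(i))$ over the edges $e=(u,v)$ at $v$. Use counting measure on labels, and choose vertices with probability proportional to degree. Then $\mathcal A^*\mathcal A$ is the operator of one move, and its spectrum lies in $[0,1]$. For $j<j'$,

$$\mathbb E\big|\Pi_j^{-1}\Lambda(u_j)\cap\Pi_{j'}^{-1}\Lambda(u_{j'})\big|=\langle g,(\mathcal A^*\mathcal A)^{j'-j}g\rangle\le\|\mathcal Ag\|^2\le M\,\mathbb E_v\max_i(\mathcal Ag)(v,i).$$

Label each $v$ by a maximizing $i$. Label each $u$ by a random member of $\Lambda(u)$, or arbitrarily if that set is empty. In expectation, this satisfies a fraction at least $M^{-1}\mathbb E_v\max_i(\mathcal Ag)(v,i)$ of the edges. The displayed quantity is therefore at most $M^2\gamma$.

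By a union bound, $f^\Pi$ is $\tau$-scattered with probability at least $1-L^2M^2\gamma=1-\varepsilon$. Theorem 1 and Jensen's inequality give

$$1-\mathrm{Hit}(f)\ge\mathbb E\,e^{-\mathrm{cost}(f^\Pi)}-5\varepsilon\ge e^{-\mathrm{cost}(f)}-5\varepsilon.\qquad\square$$

### 4.2 From the chain to an LT network

**Theorem 2.** *For every $\delta\in(0,1)$ there are $\gamma,\eta>0$ and an integer $L$ with the following property. For each fixed $R$, a deterministic polynomial-time algorithm maps a unique game with $R$ labels to a budget $k$ and an acyclic LT network with $N$ nodes, such that:*

*(i) Every path has at most $L$ edges, the weights entering each node sum to at most $1-\eta$, and $U(S)\le(1+\delta)N|S|/k$ for all $S$.*

*(ii) If the game has value at least $1-\gamma$, then $\sigma_L(S)\ge(1-\delta)N$ for some $S$ with $|S|\le k$.*

*(iii) If the game has value at most $\gamma$, then $\sigma_L(S)\le\big(1-e^{-|S|/k}+\delta\big)N$ for all $S$.*

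*Alternatively, the algorithm can output an acyclic network with weights $w(u,v)=1/\mathrm{indeg}(v)$ that satisfies (ii) and (iii).*

*Proof.* Take $\varepsilon\le\delta/11$ with $1/\varepsilon$ an integer. Take $L$ and $\gamma$ as above, and put $\eta=\varepsilon/L$.

*Construction.* Let $Z$ be the number of tuples $(j,c,u,x)$. Choose a constant $Q$, divisible by $T/\varepsilon$, with $Q\nu(\xi)\ge1/\varepsilon$ for all $\xi$. Put

$$k=(1+\varepsilon)QZ/T.$$

For each state $y=(j,c,u,x,\xi)$, create $n_y=\lceil Q\nu(\xi)\rceil$ *core nodes*, called the copies of $y$. Then

$$Q\nu(\xi)\le n_y\le(1+\varepsilon)Q\nu(\xi).\tag{11}$$

If the chain moves from $y$ to $y'$ with probability $P(y,y')>0$, make every copy of $y'$ a parent of every copy of $y$. Give each such edge the *ideal weight* $P(y,y')/n_{y'}$.

Call the core nodes with $c=0$ *start nodes*. Give each start node the same number of *followers*. A follower is a leaf whose only parent is that start node, with ideal weight 1.

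Each positive ideal weight $w$ is at least an inverse polynomial in the size of the game. It can be computed to any inverse-polynomial accuracy in polynomial time. So, for a polynomially bounded integer $\Delta$, we can replace it by a multiple of $1/\Delta$ in $[(1-2\eta)w,(1-\eta)w]$. These are the actual weights.

Let $N_0$ be the number of core nodes. Choose the total number $N_1$ of followers to be polynomially bounded and at least $kN_0(1+\Delta)/\varepsilon^2$. Then at most $\varepsilon^2N/k$ nodes are not followers. The network is acyclic, and the first two claims of (i) hold.

*Spread.* For a seed set $S$, let $f_S(y)$ be the fraction of the copies of $y$ that lie in $S$. By (11),

$$\mathrm{cost}(f_S)\le T|S|/(QZ)=(1+\varepsilon)|S|/k .$$

With ideal weights, the reverse walk follows the chain and picks an independent uniform copy of each state. By (11), the average activation probability of the start nodes is within a factor $1+\varepsilon$ of $\mathrm{Hit}(f_S)$.

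Each probability in (1) is a sum of products of at most $L$ weights. Rounding therefore multiplies it by a factor in $[1-2\varepsilon,1]$. It follows that

$$(1-2\varepsilon)\big(\mathrm{Hit}(f_S)-\varepsilon\big)N_1\ \le\ \sigma_L(S)\ \le\ (1+\varepsilon)\,\mathrm{Hit}(f_S)\,N+|S|+\varepsilon^2N/k.\tag{12}$$

*Claim (i).* For a single seed, Proposition 6 gives $\mathrm{Hit}(f_S)\le(1+\varepsilon)^2/k$. Since $1\le\varepsilon^2N/k$, inequality (12) bounds its spread by $(1+4\varepsilon)N/k$. Summing over the seeds bounds $U(S)$.

*Claim (ii).* Seed all copies of the states selected in Proposition 6(a). By (11), there are at most $k$ of them. By (12), their spread is at least $(1-2\varepsilon)(1-8\varepsilon)(1-\varepsilon^2)N\ge(1-11\varepsilon)N$.

*Claim (iii).* The claim is trivial if $|S|>k/\varepsilon$. Otherwise $|S|\le\varepsilon N$. Proposition 6(b) gives

$$\mathrm{Hit}(f_S)\le1-e^{-(1+\varepsilon)|S|/k}+5\varepsilon\le1-e^{-|S|/k}+6\varepsilon .$$

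By (12), $\sigma_L(S)\le(1-e^{-|S|/k}+9\varepsilon)N$.

*Uniform weights.* Replace each core edge $(u,v)$ of weight $d/\Delta$ by $d$ relay nodes, each with the single parent $u$ and the single child $v$. Give each core node private dummy parents, which have no parents themselves, until its in-degree is $\Delta$. Now weight every edge by 1/in-degree.

The reverse walk on core nodes is unchanged, and follower edges regain their ideal weight. A seed on a relay can be moved to its parent, and a seed on a dummy to its child. Neither change enlarges $S$ or lowers the activation probability of any follower. There are still at most $N_0(1+\Delta)\le\varepsilon^2N/k$ non-followers. So the proofs of (ii) and (iii) apply. □

**Corollary 1.** *Assume the UGC. For every $\delta>0$, it is NP-hard to approximate LT influence maximization within $1-1/e+\delta$. This holds on acyclic networks whose incoming weights sum to less than 1, and on acyclic networks with weights 1/in-degree.*

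*Proof.* Apply Theorem 2 with accuracy $\delta'$. The optimum in case (iii), as a fraction of $N$, is at most $(1-1/e+\delta')/(1-\delta')$ times the optimum in case (ii). This ratio tends to $1-1/e$ as $\delta'\to0$. □

**Corollary 2.** *Assume the UGC. On acyclic LT networks, it is NP-hard to approximate within any constant factor the least number of seeds whose spread reaches a given target.*

*Proof.* Use the target $(1-\delta)N$. In case (ii), $k$ seeds suffice. In case (iii), at least $k\ln\frac1{2\delta}$ are needed. □

## 5 Discussion

### 5.1 When is the linear upper bound tight?

Zhou et al. [1] ask when a bound of this form is close to the true spread. For optimal LT seed sets, Theorem 2 shows that the question is NP-hard under the UGC. In both of its cases, $U$ is exact on singletons and is at most $(1+\delta)N$ on all $k$-sets. In one case some $k$-set nearly attains that value. In the other, none does much better than a $1-1/e$ fraction of it.

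Estimation plays no part in this hardness. On acyclic networks the LT spread can be computed exactly in linear time [8], so GREEDY attains $1-1/e$ there without any simulation.

### 5.2 Why does the walk take this form?

The following remarks are intuition and are not used in the proofs. The construction must deny a cheating solution any reliable clock. If the step number could be read from the state, seeding all states at one time would meet every walk exactly once.

Three features prevent this. The phases are cyclic and start uniformly, so their statistics do not reveal the time. The layers make the network acyclic, but their heavy-tailed jumps skip any thin barrier. Finally, the drift is bounded by a constant times the noise at every relevant frequency, which is the first assertion of Proposition 2.

Sharp timing at one scale then uses up part of the bounded quantity in (4), and some scale must be left without it. The remaining way to keep time is to watch the jumps of the same phase across many layers. Doing so reveals a label of the unique game.

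### 5.3 What is not covered?

Theorems 1 and 2 are unconditional, but the NP-hardness conclusions require the UGC. The networks are directed. Their depth depends only on $\delta$, although our bound on it is doubly exponential in a power of $1/\delta$. The slack $\eta$ also shrinks with $\delta$, so we make no claim of tightness for a fixed bound below 1 on the incoming weights.

## 6 Related Work

Kempe et al. [2] introduced the optimization problem and proved NP-hardness and the greedy guarantee for both models. UBLF [1] accelerates GREEDY with upper bounds. Recent algorithms for IC keep the ratio $1-1/e-\epsilon$ in nearly linear time, independently of the budget [17], [18].

The closest earlier hardness result is due to Schoenebeck and Tao [4]. They proved that LT influence maximization is APX-hard, even on undirected graphs. Liu and Tao [6] study the complexity of both models on acyclic graphs. Schoenebeck, Tao and Yu [5] showed that the analysis of GREEDY itself is asymptotically tight for LT, which does not limit other algorithms. For undirected IC networks, Khanna and Lucier [7] showed that GREEDY beats $1-1/e$ by a constant. Corollary 1 excludes such an improvement for directed LT networks by any polynomial-time algorithm, assuming the UGC and $\mathrm P\ne\mathrm{NP}$.

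Our proof draws on two bodies of work. Composing a dictatorship test with a unique game and decoding influential coordinates is the method of Khot, Kindler, Mossel and O'Donnell [11]. Cyclic shifts of coordinates appear in Svensson's tests for vertex deletion problems [13], where the goal is to meet every path or cycle. Proposition 4 is a variant of the level-one inequality [12].

The first inequality of Proposition 2 is the *sector condition* of probabilistic potential theory. Kanda [14], Forst [15] and Silverstein [16] used it to establish Hunt's hypothesis, which says roughly that a process cannot hit a set only at isolated times. Their results suggested the energy argument behind Theorem 1. The new ingredients are the test walk, the dimension-free bound of Theorem 1, and their application to the LT model.

## 7 Conclusion

We proved an exponential upper bound on the hitting probabilities of a test walk and used it to reduce Unique Games to LT influence maximization. Under the UGC, the ratio $1-1/e$ of GREEDY is optimal for directed LT networks, even acyclic ones. Two questions remain. One is the approximation threshold for undirected LT networks. The other is how fast the best ratio approaches $1-1/e$ as the depth of the network grows.
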